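# Hard Scaled Relative Graphs, Optimal Transport and the Exact Stability Margin of Replicated Asynchronous Feedback Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves a converse to hard graph separation for one fixed pair of systems. Arbitrarily many copies of the two systems are connected in feedback pairs, the pairing changes with time, and the clock of a copy runs only while it is paired. For all causal systems, possibly nonlinear, time-varying and unbounded, the worst-case incremental stability margin of these networks equals a normalized Wasserstein distance between finite-horizon occupation measures. It also equals the best margin certified by hard dissipation inequalities with memoryless, possibly nonquadratic, supply rates. For single-input single-output linear time-invariant systems forming a well-posed loop, the margin is exactly the chordal distance between the hard scaled relative graphs (SRGs). If these systems are rational and their closed hard SRGs share an interior point, finitely many copies are destabilized by a periodic exchange of partners. For nonlinear systems, the transport condition can hold when SRG separation fails.

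**Index Terms:** Scaled relative graph, graph separation, converse theorem, dissipativity, optimal transport, asynchronous systems.

## I. Introduction

The small-gain, passivity and conic sector theorems of Zames [2] and the dissipativity theory of Willems [3] deduce feedback stability from separate inequalities on two open-loop systems. The scaled relative graph (SRG), introduced in [4] and brought to feedback analysis in [5], draws such inequalities in the complex plane. Chen, Khong and Sepulchre [1] defined a *hard* SRG from trajectories on finite horizons. They proved that separation of hard SRGs implies stability, and proposed the distance between them as a stability margin. Hard SRGs of linear time-invariant (LTI) systems have since been computed [6], soft and hard bounds have been compared [7], and separation for unbounded systems has been developed further [8].

Hard SRG separation is far from necessary for stability of a given loop, so it is natural to ask which property of the two systems it does characterize. Classical converse theorems answer such questions by replacing one system with a large class, such as all operators of a given gain [9], [10] or all passive systems [11]. The destabilizing member of the class need not resemble the system it replaces.

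In this paper, both systems stay fixed. We start from a feature of the definition in [1]: the horizons of the two systems are chosen *independently*. The test therefore makes no use of a common clock. This suggests taking many copies of the loop, giving each copy of each system its own clock, and letting a schedule decide who is connected to whom. We compute the worst-case margin over all schedules and all numbers of copies. The results are as follows.

1. For arbitrary causal systems, the margin equals a normalized Wasserstein distance. It is positive if and only if the systems satisfy hard dissipation inequalities generated by a convex function and its conjugate (Theorem 1). Incremental dissipativity is thus necessary, as well as sufficient, for asynchronous stability.
2. The margin is at least the chordal distance between the hyperbolic convex hulls of the hard SRGs. This distance is exact, for arbitrary causal systems, when the network may also mix signals orthogonally (Theorem 2).
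3. For LTI systems forming a well-posed loop, quadratic supply rates suffice. In the single-input single-output (SISO) case, the margin equals the chordal distance between the hard SRGs, without any mixing (Theorem 3).
4. For a well-posed loop of rational SISO systems, a common interior point of the closed hard SRGs yields a finite, periodically switched network that is exponentially unstable (Theorem 4).

Along the way, we extend [1, Th. 1] to a second external input, which was left open there.

Section II collects notation and known facts. Section III expresses hard SRGs through Gram matrices and introduces hard occupation graphs. Section IV contains the main results and compares them with earlier work, and Section V concludes.

## II. Notation and Preliminaries

Let $\mathcal L_2$ be the space of square-integrable vector signals on $\mathbb R_+$, and $\mathcal L_{2e}$ the space of locally square-integrable ones. We write $u_T$ for the truncation of $u$ to $[0,T]$ and $\|u\|_T:=\|u_T\|_2$. A *system* is a causal map on $\mathbb R^n$-valued signals in $\mathcal L_{2e}$ that sends $0$ to $0$. It is *stable* if it is a Lipschitz map of $\mathcal L_2$ into itself, and *time-invariant* if it commutes with delays. The extended graph of $\boldsymbol P$ and the extended inverse graph of $\boldsymbol C$ are
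$$
\mathscr G_e(\boldsymbol P):=\{(u,\boldsymbol Pu):u\in\mathcal L_{2e}\},\qquad
\mathscr G_e^\dagger(\boldsymbol C):=\{(\boldsymbol Cv,v):v\in\mathcal L_{2e}\}.
$$
Their elements are called trajectories and are denoted by $p$ and $q$, respectively. An *increment* $\Delta p$ or $\Delta q$ is a difference of two trajectories.

The feedback system $\boldsymbol P\#\boldsymbol C$ is given by $u=d_1+\boldsymbol Cv$ and $v=d_2+\boldsymbol Pu$, that is,
$$
p-q=d,\qquad d:=(d_1,-d_2). \tag{1}
$$
It is *well-posed* if each $d\in\mathcal L_{2e}$ determines a unique $(p,q)$, depending causally on $d$. It is *stable* if this map is also stable.

For a finite measure $\mu$ on $\mathbb R^{2n}$, put $\|\mu\|^2:=\int|x|^2\,d\mu$. For measures of equal mass with finite second moments, the Wasserstein distance is defined by
$$
W(\mu,\nu)^2:=\min_\pi\int|x-x'|^2\,d\pi(x,x'),
$$
where $\pi$ ranges over the *couplings*, the measures with marginals $\mu$ and $\nu$. The convex conjugate of $\varphi$ is $\varphi^*(x'):=\sup_x\{\langle x,x'\rangle-\varphi(x)\}$. We use four known facts.

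**(F1)** For an optimal coupling $\pi$, there is a proper lower semicontinuous convex function $\varphi_0$ such that $\varphi_0(x)+\varphi_0^*(x')=\langle x,x'\rangle$ holds $\pi$-almost everywhere [12, Th. 2.12].

**(F2)** For real $k\times k$ matrices $A,B\succeq0$, the Bures distance $\beta(A,B)$ is the least distance between two $k$-tuples of Hilbert space vectors with Gram matrices $A$ and $B$. With $\|\cdot\|_1$ the trace norm,
$$
\begin{aligned}
\beta(A,B)^2&=\operatorname{tr}A+\operatorname{tr}B-2\|A^{1/2}B^{1/2}\|_1,\\
2\|A^{1/2}B^{1/2}\|_1&=\inf_{Q\succ0}\,(\operatorname{tr}QA+\operatorname{tr}Q^{-1}B).
\end{aligned}
$$
For real matrices $X,X'$ of equal size, the minimum of $\|X-OX'\|_F$ over orthogonal $O$ is $\beta(X^\top X,X'^\top X')$. See [13]; singular matrices are handled by a limit.

**(F3)** Let a function on the product of a compact convex set and a convex set be continuous and convex in the first variable and affine in the second. Then its min-sup equals its sup-min [14].

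**(F4)** Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem).

## III. Hard SRGs and Hard Occupation Graphs

### A. Hard SRGs and Gram Matrices

For $p=(u,y)$, let $\Gamma_T(p)$ be the $2\times2$ Gram matrix of $u_T$ and $y_T$. For a nonzero $2\times2$ matrix $A\succeq0$, define
$$
z(A):=\frac{A_{12}+j\sqrt{\det A}}{A_{11}},
$$
with $z(A):=\infty$ if $A_{11}=0$. The modulus and argument of $z(\Gamma_T(p))$ are the gain and phase from $u_T$ to $y_T$. The map $z$ is a homeomorphism from the disk of such matrices with trace one onto the closed upper half of the Riemann sphere.

The *hard SRG* $\mathrm{SRG}_e(\boldsymbol P)$ consists of the points $z(\Gamma_T(\Delta p))$ and their conjugates, over all increments and horizons with $\|\Delta p\|_T\ne0$. The inverse hard SRG $\mathrm{SRG}_e^\dagger(\boldsymbol C)$ is formed in the same way from $\Delta q$. These are the definitions of [1], except that we keep the points $0$ and $\infty$ when they occur.

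Let $\mathcal K(\boldsymbol P)$ and $\mathcal K^\dagger(\boldsymbol C)$ be the convex cones generated by the matrices $\Gamma_T(\Delta p)$ and $\Gamma_T(\Delta q)$. Their images under $z$, with conjugates added, are the hyperbolic convex hulls of the hard SRGs, denoted by $\operatorname{co}$. We measure distances in the chordal metric
$$
\chi(z,w):=\frac{|z-w|}{\sqrt{1+|z|^2}\sqrt{1+|w|^2}}\le1,
$$
and define
$$
\mathrm{sm}_e:=\chi\big(\mathrm{SRG}_e(\boldsymbol P),\mathrm{SRG}_e^\dagger(\boldsymbol C)\big),\qquad
\mathrm{sm}_{\rm co}:=\chi\big(\operatorname{co}\mathrm{SRG}_e(\boldsymbol P),\operatorname{co}\mathrm{SRG}_e^\dagger(\boldsymbol C)\big).
$$
By symmetry, both distances can be computed in the upper half-plane.

**Lemma 1.** *For nonzero $2\times2$ matrices $A,B\succeq0$,*
$$
\min_{\lambda\ge0}\beta(A,\lambda B)=\chi\big(z(A),z(B)\big)\sqrt{\operatorname{tr}A}.
$$

*Proof.* Every $2\times2$ matrix satisfies $\|M\|_1^2=\operatorname{tr}M^\top M+2|\det M|$. Write $z=z(A)$, $w=z(B)$ and $\chi=\chi(z,w)$. If $A_{11}=B_{11}=1$, then
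$$
\|A^{1/2}B^{1/2}\|_1^2=\operatorname{tr}AB+2\sqrt{\det A\det B}=|1+z\bar w|^2=(1-\chi^2)\operatorname{tr}A\operatorname{tr}B .
$$
The outer identity extends to all $A,B$ by scaling and continuity. Hence
$$
\beta(A,\lambda B)^2=\operatorname{tr}A+\lambda\operatorname{tr}B-2\sqrt{(1-\chi^2)\lambda\operatorname{tr}A\operatorname{tr}B}.
$$
The minimum is $\chi^2\operatorname{tr}A$, attained when $\lambda\operatorname{tr}B=(1-\chi^2)\operatorname{tr}A$. ∎

**Proposition 1.** *Any two solutions of (1) satisfy $\mathrm{sm}_e\|\Delta p\|_T\le\|\Delta d\|_T$ for all $T$. Thus a well-posed loop with $\mathrm{sm}_e>0$ is stable with both external inputs.*

*Proof.* By (F2), $\|\Delta d\|_T\ge\beta(\Gamma_T(\Delta p),\Gamma_T(\Delta q))$. Apply Lemma 1 if both matrices are nonzero. Otherwise the claim follows from $\mathrm{sm}_e\le1$. ∎

The hypotheses of [1, Th. 1] imply $\mathrm{sm}_e>0$. There, $\boldsymbol P$ is stable and nonzero. Its hard SRG is then bounded, so Euclidean separation gives chordal separation and the added point $\infty$ is harmless. The added point $0$ is harmless too. The gain $\|\Delta y\|_T/\|\Delta u\|_T$ is continuous on the connected set of input pairs and horizons with $\|\Delta u\|_T\neq0$, so if it vanishes somewhere, it also takes arbitrarily small positive values. Proposition 1 therefore removes the restriction $d_2=0$ from that theorem.

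### B. Hard Occupation Graphs

A Gram matrix records only second moments of an increment. The next definition records the whole distribution of its values, while still ignoring their order in time.

**Definition 1 (Hard occupation graph).** The *occupation measure* of an increment $\Delta p$ on $[0,T]$ is $\int_0^T\delta_{\Delta p(t)}\,dt$. The *hard occupation graph* $\mathcal M(\boldsymbol P)$ is the set of finite nonnegative combinations of these measures. The inverse graph $\mathcal M^\dagger(\boldsymbol C)$ is formed in the same way from the increments $\Delta q$.

The zero increment shows that both cones contain every nonnegative multiple of $\delta_0$. Masses can therefore always be made equal by adding mass at the origin. The *transport margin* is
$$
\mathrm{wm}:=\inf\left\{\frac{W(\mu,\nu)}{\|\mu\|}:\ \mu\in\mathcal M(\boldsymbol P),\ \nu\in\mathcal M^\dagger(\boldsymbol C)\text{ of equal mass},\ \|\mu\|>0\right\}.
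$$
Taking $\nu$ concentrated at the origin gives $\mathrm{wm}\le1$.

## IV. Exact Separation for Asynchronous Networks

Take $N$ copies $\boldsymbol P_i$ of $\boldsymbol P$ and $N$ copies $\boldsymbol C_k$ of $\boldsymbol C$. A *schedule* assigns to each $t\ge0$ a set $M(t)$ of pairs $(i,k)$ in which no copy appears twice. It changes only finitely often on bounded intervals. The *clocks* $\tau_i(t)$ and $\rho_k(t)$ are the total times in $[0,t]$ during which $\boldsymbol P_i$ and $\boldsymbol C_k$ are paired.

A network trajectory consists of trajectories $p_i\in\mathscr G_e(\boldsymbol P)$ and $q_k\in\mathscr G_e^\dagger(\boldsymbol C)$, each in its own time, and external inputs $d_{ik}$, such that
$$
p_i(\tau_i(t))-q_k(\rho_k(t))=d_{ik}(t)\qquad\text{for }(i,k)\in M(t).
$$
Thus paired copies obey (1), unpaired copies are paused, and each copy keeps its history when its partner changes.

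**Definition 2 (Asynchronous stability).** The *asynchronous margin* $\mathrm{am}$ is the largest $m\ge0$ such that
$$
m^2\sum_i\|\Delta p_i\|_{\tau_i(T)}^2\le\int_0^T\sum_{(i,k)\in M(t)}|\Delta d_{ik}(t)|^2\,dt \tag{2}
$$
for every $N$, every schedule, any two network trajectories and every $T$. The pair $(\boldsymbol P,\boldsymbol C)$ is *asynchronously stable* if $\mathrm{am}>0$.

The number $1/\mathrm{am}$ is the worst incremental gain from the external inputs to the inputs and outputs of the copies of $\boldsymbol P$. For a single loop, this map is the parallel projection of [15]. Inequality (2) is an estimate on all solutions. As in [1], existence of solutions is a separate matter.

### A. Separation of Hard Occupation Graphs

For $L\ge1$, let $\Phi_L$ be the set of convex functions on $\mathbb R^{2n}$ with
$$
\frac{|x|^2}{2L}\le\varphi(x)\le\frac{L|x|^2}{2}.
$$
This set is closed under conjugation. We say that $\varphi\in\bigcup_L\Phi_L$ *certifies* $m>0$ if
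$$
\int_0^T2\varphi(\Delta p)\,dt\le(1-m^2)\|\Delta p\|_T^2,\qquad
\int_0^T2\varphi^*(\Delta q)\,dt\le\|\Delta q\|_T^2 \tag{3}
$$
for all increments and all $T$. These are hard dissipation inequalities, one for each open-loop system. Their supply rates are
$$
s_P(x)=(1-m^2)|x|^2-2\varphi(x),\qquad s_C(x)=|x|^2-2\varphi^*(x),
$$
and they satisfy $s_P(x)+s_C(x)\le-m^2|x|^2$.

**Theorem 1 (Exact asynchronous margin).** *For any two causal systems,*
$$
\mathrm{am}=\mathrm{wm}=\sup\{m>0:\ \text{some }\varphi\text{ certifies }m\},
$$
*where the supremum of the empty set is $0$.*

Every schedule induces a coupling of occupation measures. A general coupling, however, ignores the order in which each system must traverse its trajectory. The following lemma removes this obstacle by staggering the copies.

**Lemma 2.** *Take finite lists of increments of $\boldsymbol P$ and of $\boldsymbol C$, on horizons that are multiples of $h>0$, and cut them into cells of length $h$. Suppose that both lists give $K$ cells, $x_1,\dots,x_K$ and $x'_1,\dots,x'_K$, viewed as functions on $[0,h]$. For every permutation $\pi$,*
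$$
\mathrm{am}^2\sum_{c=1}^K\|x_c\|_2^2\le\sum_{c=1}^K\|x_c-x'_{\pi(c)}\|_2^2 . \tag{4}
$$

*Proof.* Divide $[0,Rh]$ into $R$ slots of length $h$. At the start of each slot, launch a fresh copy for each listed increment. In the two network trajectories, this copy follows the two signals whose difference is that increment. It runs without interruption to the end of its horizon and then stops for good.

Let $J$ be the largest number of cells in one increment. In each slot, every cell is being traversed by at most one copy, and from slot $J$ onward by exactly one. Assign a spare copy with zero signals to each unoccupied cell. Pair the copy of $\boldsymbol P$ in cell $c$ with the copy of $\boldsymbol C$ in cell $\pi(c)$, and define the external inputs by the network equations.

Each of the last $R-J+1$ slots contributes exactly the two sides of (4) to the two sides of (2). The earlier slots contribute finite amounts independent of $R$. Divide by $R$ and let $R\to\infty$. ∎

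*Proof of Theorem 1.*

*Step 1: Every certified $m$ satisfies $m\le\mathrm{wm}$, and $\mathrm{wm}\le\mathrm{am}$.* Let $\varphi$ certify $m$, and let $\pi$ couple $\mu\in\mathcal M(\boldsymbol P)$ and $\nu\in\mathcal M^\dagger(\boldsymbol C)$. Since $\langle x,x'\rangle\le\varphi(x)+\varphi^*(x')$, (3) gives
$$
\int|x-x'|^2d\pi\ge\|\mu\|^2+\|\nu\|^2-2\int\varphi\,d\mu-2\int\varphi^*d\nu\ge m^2\|\mu\|^2 .
$$
Thus $m\le\mathrm{wm}$. Next, given two network trajectories, the measure
$$
\int_0^T\sum_{(i,k)\in M(t)}\delta_{(\Delta p_i(\tau_i(t)),\,\Delta q_k(\rho_k(t)))}\,dt
$$
has marginals $\mu\in\mathcal M(\boldsymbol P)$ and $\nu\in\mathcal M^\dagger(\boldsymbol C)$. Its cost is the right side of (2), and $\|\mu\|^2$ is the sum on the left. Hence $\mathrm{wm}\le\mathrm{am}$.

*Step 2: $\mathrm{am}\le\mathrm{wm}$.* Fix $\mu,\nu$ as in the definition of $\mathrm{wm}$. Lower their weights and horizons to nearby rational values and move the discarded mass to the origin. Then add the same small mass at the origin to both, so that the total mass is rational. This changes $\|\mu\|$ arbitrarily little and increases $W(\mu,\nu)$ arbitrarily little. Multiplying both measures by an integer leaves $W(\mu,\nu)/\|\mu\|$ unchanged. We may therefore assume that they come from finite lists of increments with unit weights and rational horizons.

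Let $h\to0$ through common divisors of the horizons. Equality of the masses gives equal numbers of cells. Replace each cell by its average, and call the resulting occupation measures $\mu_h$ and $\nu_h$. The $\mathcal L_2$ error of this replacement tends to zero, so $W(\mu_h,\nu_h)\to W(\mu,\nu)$.

Each new measure is a sum of $K$ atoms of mass $h$. By (F4), some permutation couples them optimally. For this permutation, the triangle inequality shows that the right side of (4) tends to $W(\mu,\nu)^2$. Lemma 2 gives $\mathrm{am}\,\|\mu\|\le W(\mu,\nu)$.

*Step 3: Every $m\in(0,\mathrm{wm})$ is certified.* For $\mu\in\mathcal M(\boldsymbol P)$ and $\nu\in\mathcal M^\dagger(\boldsymbol C)$ of equal mass, write $W=W(\mu,\nu)$. We have $\|\mu\|\le W/\mathrm{wm}$ and $\|\nu\|\le\|\mu\|+W$. Hence there is an $\varepsilon>0$, independent of $\mu$ and $\nu$, such that
$$
W^2\ge m^2\|\mu\|^2+\varepsilon\big(\|\mu\|^2+\|\nu\|^2\big). \tag{5}
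$$
Set $L:=\varepsilon+1/\varepsilon$. For $\varphi\in\Phi_L$ and arbitrary members $\mu,\nu$ of the two cones, define
$$
\mathcal F(\varphi;\mu,\nu):=2\int\varphi\,d\mu+2\int\varphi^*d\nu-(1-m^2)\|\mu\|^2-\|\nu\|^2 .
$$

We first show that each $(\mu,\nu)$ admits a $\varphi\in\Phi_L$ with $\mathcal F\le0$. Mass at the origin does not affect $\mathcal F$. We may thus assume that the masses are equal and that more than half of each lies at the origin. Every coupling then has an atom at $(0,0)$.

Take $\varphi_0$ from (F1). The atom gives $\varphi_0(0)+\varphi_0^*(0)=0$, so after subtracting a constant, $\varphi_0(0)=\varphi_0^*(0)=0$. Both functions are then nonnegative. By (F1) and (5),
$$
\begin{aligned}
2\int\varphi_0\,d\mu+2\int\varphi_0^*\,d\nu&=\|\mu\|^2+\|\nu\|^2-W^2\\
&\le(1-m^2-\varepsilon)\|\mu\|^2+(1-\varepsilon)\|\nu\|^2 .
\end{aligned}\tag{6}
$$
With $e(x):=|x|^2/2$, put
$$
\psi:=(\varphi_0+\varepsilon e)^*+\varepsilon e,\qquad\varphi:=\psi^* . \tag{7}
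$$
Since $0\le(\varphi_0+\varepsilon e)^*\le e/\varepsilon$, both $\psi$ and $\varphi$ lie in $\Phi_L$. Conjugation reverses order, so $\varphi\le\varphi_0+\varepsilon e$ and $\varphi^*=\psi\le\varphi_0^*+\varepsilon e$. Now (6) gives $\mathcal F(\varphi;\mu,\nu)\le0$.

It remains to choose one $\varphi$ for all $(\mu,\nu)$. The set $\Phi_L$ is convex, and it is compact under locally uniform convergence by the Arzelà–Ascoli theorem. Conjugation is continuous on $\Phi_L$, because the supremum defining $\varphi^*(x')$ is attained in $|x|\le2L|x'|$. By dominated convergence, $\mathcal F$ is continuous in $\varphi$. It is also convex in $\varphi$ and linear in $(\mu,\nu)$. By (F3), a single $\varphi\in\Phi_L$ satisfies $\mathcal F\le0$ for all $(\mu,\nu)$. Taking $\nu=0$, and then $\mu=0$, gives (3). ∎

The proof shows why a hard notion is the right one here: a schedule may abandon a copy at any finite time. For time-invariant systems, the same effect is obtained without stopping any clock.

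**Corollary 1.** *Suppose that $\boldsymbol P$ and $\boldsymbol C$ are time-invariant and $\boldsymbol P\#\boldsymbol C$ is well-posed. Then $\mathrm{am}$ is unchanged if schedules must pair all copies at all times.*

*Proof.* It suffices to prove Lemma 2 with such schedules. Before its launch, a copy receives zero input. By time invariance it can then follow the delayed trajectories.

When a copy of $\boldsymbol P$ finishes at time $t_1$, pair it permanently with a reserved copy of $\boldsymbol C$ whose signals have been zero so far. If $p$ is its history, the response of (1) to $d=p_{t_1}$ agrees with $(p,0)$ up to $t_1$ and continues with zero external input. Use this continuation in both network trajectories, and treat finishing copies of $\boldsymbol C$ symmetrically.

At each time, the remaining copies have zero signals and are equally numerous on the two sides, so they can be paired with each other. The right side of (2) is unchanged and the left side does not decrease. ∎

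### B. Hard SRG Separation for Nonlinear Systems

In a *mixing network*, equally many copies of $\boldsymbol P$ and $\boldsymbol C$ run at each time, and their stacked inputs and outputs satisfy
$$
u_P=d_1+O(t)\,y_C,\qquad u_C=d_2+O(t)^\top y_P .
$$
The sets of running copies and the orthogonal matrix $O(t)$ are piecewise constant. Pairings are the special case of block permutation matrices. Define $\mathrm{am}_{\rm mix}$ as in Definition 2, over all mixing networks.

**Theorem 2 (Orthogonal mixing).** *For any two causal systems, $\mathrm{am}\ge\mathrm{am}_{\rm mix}=\mathrm{sm}_{\rm co}$.*

*Proof.* The inequality holds because pairings are mixing networks. On $[0,T]$, the pairs $(\Delta u_P,\Delta y_P)$ and $(O\Delta y_C,O\Delta u_C)$ have Gram matrices $A\in\mathcal K(\boldsymbol P)$ and $B\in\mathcal K^\dagger(\boldsymbol C)$. The distance between the pairs is the norm of the external increment. By (F2) and Lemma 1, it is at least $\mathrm{sm}_{\rm co}\sqrt{\operatorname{tr}A}$. Hence $\mathrm{am}_{\rm mix}\ge\mathrm{sm}_{\rm co}$.

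Conversely, fix $A\in\mathcal K(\boldsymbol P)$ and $B\in\mathcal K^\dagger(\boldsymbol C)$. As in Step 2 above, after an arbitrarily small change and a common scaling, they come from lists with $K$ cells each. Stack the cell averages into matrices $X,X'\in\mathbb R^{nK\times2}$. As $h\to0$, we have $hX^\top X\to A$ and $hX'^\top X'\to B$. Choose $O$ to minimize $\|X-OX'\|_F$, and use it in place of $\pi$ in the construction of Lemma 2. By (F2), the limit $h\to0$ gives $\mathrm{am}_{\rm mix}\sqrt{\operatorname{tr}A}\le\beta(A,B)$. Since $B$ may be scaled freely, Lemma 1 completes the proof. ∎

For nonlinear systems, the inequality in Theorem 2 can be strict.

**Example 1.** Let $P(s)=1/(s+1)^2$ and $\boldsymbol Cv=-9\max(v,0)$. Comparing inputs of both signs with the zero input shows that $\mathrm{SRG}_e^\dagger(\boldsymbol C)$ contains the line $\operatorname{Re}z=-1/9$. The Nyquist plot of $P$ lies in the closure of $\mathrm{SRG}_e(\boldsymbol P)$. It crosses this line, since $P(0)=1$ and $\operatorname{Re}P(j\sqrt3)=-1/8$. Thus $\mathrm{sm}_e=0$.

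Under any schedule, the output increment $\eta$ of a copy of $\boldsymbol P$ obeys, in its own time,
$$
\ddot\eta+2\dot\eta+a(t)\eta=w,\qquad a(t)\in[1,10],\quad|w|\le10|\Delta d| .
$$
Take the positive definite function $V=\dot\eta^2+\frac{28}5\eta^2+2\eta\dot\eta+|\eta\dot\eta|$. For $w=0$, almost everywhere,
$$
\tfrac12\dot V=\begin{cases}
-\frac12\dot\eta^2+(\frac{13}5-a)\eta\dot\eta-\frac32a\eta^2,&\eta\dot\eta\ge0,\\[2pt]
-\frac32\dot\eta^2+(\frac{23}5-a)\eta\dot\eta-\frac12a\eta^2,&\eta\dot\eta\le0.
\end{cases}
$$
Both expressions are affine in $a$. At $a=1$ and $a=10$ they are negative on their sectors away from the origin, because $(8/5)^2<3$ and $(27/5)^2<30$. Hence $\dot V\le-c(\eta^2+\dot\eta^2)+c'w^2$ for some $c,c'>0$. Integrate, sum over the copies, and use $|\Delta u|\le9|\eta|+10|\Delta d|$. This gives $\mathrm{am}>0$, so the occupation graphs are separated although the hard SRGs are not.

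### C. Hard SRG Separation for LTI Systems

For LTI systems, superposition does the work of the mixing matrix.

**Theorem 3 (Exact hard SRG margin).** *Let $\boldsymbol P$ and $\boldsymbol C$ be LTI, not necessarily stable or rational, and let $\boldsymbol P\#\boldsymbol C$ be well-posed.*

*(i) Every $m\in(0,\mathrm{am})$ is certified by a quadratic form $\varphi$.*

*(ii) If $n=1$, then $\mathrm{am}=\mathrm{sm}_e$. In particular, the pair is asynchronously stable if and only if the hard SRGs are at positive chordal distance.*

Let $\mathcal S_e(\boldsymbol P)$ be the convex cone generated by the $2n\times2n$ matrices $\int_0^Tpp^\top dt$ with $p\in\mathscr G_e(\boldsymbol P)$. Let $\mathcal S(\boldsymbol P)$ be the cone generated by $\int_0^\infty pp^\top dt$, over the trajectories $p$ in $\mathcal L_2$. Define $\mathcal S_e^\dagger(\boldsymbol C)$ and $\mathcal S^\dagger(\boldsymbol C)$ likewise. For linear systems with $n=1$, the cones $\mathcal S_e$ and $\mathcal K$ coincide.

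**Lemma 3.** *Let $\boldsymbol P$ and $\boldsymbol C$ be linear, and let $\boldsymbol P\#\boldsymbol C$ be well-posed and stable. For $A\in\mathcal S_e(\boldsymbol P)$ and $B\in\mathcal S_e^\dagger(\boldsymbol C)$, there is a $G\succeq0$ such that $A+G\in\mathcal S(\boldsymbol P)$ and $B+G\in\mathcal S^\dagger(\boldsymbol C)$.*

*Proof.* Given $p$ and $T$, apply $d=p_T$ to (1). The response $(\tilde p,\tilde q)$ lies in $\mathcal L_2$, equals $(p,0)$ on $[0,T]$, and satisfies $\tilde p=\tilde q$ afterward. Taking $G=\int_T^\infty\tilde p\tilde p^\top dt$ proves the claim for $(A,B)=(\int_0^Tpp^\top dt,0)$. The same argument applies with the systems exchanged. Nonnegative combinations give the general case. ∎

*Proof of Theorem 3.*

*Step 1: Gaussian trajectories.* Let $0<m<\mathrm{am}$, and let $\varphi$ certify $m$. Fix $A\in\mathcal S(\boldsymbol P)$, and write it as a finite sum $A=\sum_a\int_0^\infty p_ap_a^\top dt$. Extend each $p_a$ by zero to negative times. With independent standard normal variables $g_{a\ell}$, set
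$$
X(t):=\sqrt h\sum_a\sum_{\ell\ge0}g_{a\ell}\,p_a(t-\ell h).
$$
The sum is finite on bounded intervals, so every sample of $X$ is a trajectory of $\boldsymbol P$. The vector $X(t)$ is centered Gaussian. For almost every $\theta\in[0,1)$, its covariance at $t=(\theta+k)h$ increases, as $k\to\infty$, to
$$
\Sigma_h(\theta):=h\sum_a\sum_{\ell\ge0}(p_ap_a^\top)\big((\theta+\ell)h\big),\qquad\int_0^1\Sigma_h\,d\theta=A .
$$
Let $g$ be a standard normal vector and put $f(\Sigma):=2\,\mathbb E\,\varphi(\Sigma^{1/2}g)$. This function is continuous and nonnegative. Apply (3) to $X$, take expectations, divide by $T=kh$ and let $k\to\infty$. Fatou's lemma gives
$$
\int_0^1f(\Sigma_h(\theta))\,d\theta\le(1-m^2)\operatorname{tr}A .
$$
As $h\to0$, the Riemann sums $\Sigma_h$ converge to $A$ in $\mathcal L_1[0,1]$. This is clear for continuous, compactly supported integrands, and it extends by density because the summation map is an $\mathcal L_1$ contraction. Fatou's lemma along a subsequence now yields
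$$
2\,\mathbb E\,\varphi(A^{1/2}g)\le(1-m^2)\operatorname{tr}A .
$$
In the same way, $2\,\mathbb E\,\varphi^*(B^{1/2}g)\le\operatorname{tr}B$ for $B\in\mathcal S^\dagger(\boldsymbol C)$.

Choose an orthogonal $U$ with $\operatorname{tr}(A^{1/2}B^{1/2}U)=\|A^{1/2}B^{1/2}\|_1$. Since $Ug$ is also standard normal,
$$
2\|A^{1/2}B^{1/2}\|_1=2\,\mathbb E\langle A^{1/2}g,B^{1/2}Ug\rangle\le(1-m^2)\operatorname{tr}A+\operatorname{tr}B .
$$
Equivalently,
$$
\beta(A,B)^2\ge m^2\operatorname{tr}A . \tag{8}
$$

*Step 2: Finite horizons.* Since $\mathrm{am}>0$, the loop is stable and Lemma 3 applies. The definition of $\beta$ gives $\beta(A+G,B+G)\le\beta(A,B)$, by appending the same orthogonal component to both tuples. Hence (8) also holds for $A\in\mathcal S_e(\boldsymbol P)$ and $B\in\mathcal S_e^\dagger(\boldsymbol C)$.

*Step 3: Proof of (i).* Let $0<m'<m$. From (8) and $\sqrt{\operatorname{tr}B}\le\sqrt{\operatorname{tr}A}+\beta(A,B)$, there is an $\varepsilon>0$ such that
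$$
\beta(A,B)^2\ge m'^2\operatorname{tr}A+2\varepsilon(\operatorname{tr}A+\operatorname{tr}B)
$$
on the finite-horizon cones. Let $A$ and $B$ be the second-moment matrices of $\mu\in\mathcal M(\boldsymbol P)$ and $\nu\in\mathcal M^\dagger(\boldsymbol C)$. By the infimum formula in (F2), some $\varphi_0(x)=x^\top Qx/2$ with $Q\succ0$ satisfies the upper bound in (6), with $m'$ in place of $m$. The operation (7) preserves quadratic forms, and the quadratic members of $\Phi_L$ form a compact convex set. The minimax argument of Theorem 1 therefore gives a quadratic certificate for $m'$.

*Step 4: Proof of (ii).* For $n=1$, Step 2 and Lemma 1 give $\mathrm{sm}_{\rm co}\ge\mathrm{am}$. With Theorem 2, $\mathrm{am}=\mathrm{sm}_{\rm co}\le\mathrm{sm}_e$.

For the reverse inequality, assume $\mathrm{sm}_e>0$. The loop is then stable by Proposition 1. Delaying an $\mathcal L_2$ signal far enough makes it almost orthogonal to any fixed one. By superposition, each member of $\mathcal S(\boldsymbol P)$ is thus a limit of Gram matrices of single $\mathcal L_2$ trajectories, and hence of matrices $\Gamma_T(p)$. The same holds for $\boldsymbol C$. For $A,B,G$ as in Lemma 3, Lemma 1 and continuity give
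$$
\beta(A,B)\ge\beta(A+G,B+G)\ge\mathrm{sm}_e\sqrt{\operatorname{tr}(A+G)}\ge\mathrm{sm}_e\sqrt{\operatorname{tr}A}.
$$
Therefore $\mathrm{sm}_{\rm co}\ge\mathrm{sm}_e$. ∎

A zero margin says only that the gains are unbounded over the family of networks. When the SRGs overlap, a single finite network is unstable.

**Theorem 4 (Periodic destabilization).** *Let $P(s)$ and $C(s)$ be proper real rational SISO systems, given by minimal realizations, with $P(\infty)C(\infty)\ne1$. Suppose that the closures of $\mathrm{SRG}_e(\boldsymbol P)$ and $\mathrm{SRG}_e^\dagger(\boldsymbol C)$ have a common interior point. Then there are a finite $N$ and a periodic schedule, pairing all copies at all times, for which the unforced network is exponentially unstable. Moreover, some input in $\mathcal L_2$ produces a response outside $\mathcal L_2$.*

*Proof.* See the Appendix. ∎

For instance, let $P(s)=2s/(s^2+s+1)$ and $C(s)=P(s/100)$. The loop is stable, since $|P(j\omega)C(j\omega)|<1/2$ for all $\omega$. By [6], the closed hard SRG of $\boldsymbol P$ is the disk $|z-1|\le1$, and the closed inverse hard SRG of $\boldsymbol C$ is the half-plane $\operatorname{Re}z\ge1/2$. Finitely many copies of this loop can therefore be destabilized merely by exchanging controllers.

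Table I summarizes the exact margins.

**Table I. Exact margins of replicated networks.**

| Systems | Interconnection | Exact margin |
|---|---|---|
| Causal | Pairing | $\mathrm{wm}$ |
| Causal | Orthogonal mixing | $\mathrm{sm}_{\rm co}$ |
| SISO LTI, well-posed loop | Pairing | $\mathrm{sm}_e$ |

### D. Relations with Existing Separation and Converse Theorems

The separation theorems of [1], [5], [7], [8] are sufficient conditions for one loop. The converse theorems of [9]–[11], and the study of uncertainty described by SRG regions in [16], quantify over classes of uncertain dynamics. Our results quantify only over the interconnection of copies of two given systems. They need arbitrarily many copies and make no claim of necessity for a single loop.

Three earlier results are close in spirit. Chazan and Miranker [17] characterized asynchronous convergence of a linear iteration by contraction in a weighted maximum norm. Their schedules allow outdated values to be reused, whereas ours exchange partners, and the resulting criterion concerns energy. Kharitenko and Scherer [18] showed that replicating a linear plant makes a multiplier test exact against a class of nonlinearities. Jokić and Nakić [19] derived supply rates for interconnected LTI systems from an additive quadratic Lyapunov function. Theorem 1 assumes neither linearity nor a Lyapunov function.

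Several ingredients are classical. Duality between occupation measures and dissipation-type inequalities goes back to optimal control [20]. The lower bound on $W$ by second moments, with equality for Gaussian measures, is in [21]. It explains our results: the hard SRG keeps second moments of the occupation graph, and LTI systems have enough Gaussian trajectories to attain the bound. Convexification by long delays is from [9], and Lemma 3 is akin to the passage from soft to hard quadratic constraints in [7], [22]. The gap in Example 1 reflects the known advantage of nonquadratic Lyapunov functions in absolute stability [23].

## V. Conclusion and Future Work

We determined the worst-case incremental margin of replicated feedback loops under arbitrary schedules. For all causal systems it is a transport distance between hard occupation graphs, and the dual potentials give the supply rates of dissipativity theory. For well-posed loops of SISO LTI systems it is the chordal distance between the hard SRGs. In the rational case, overlap of their interiors produces a finite unstable network.

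Open problems include bounding the number of copies needed in Theorem 4, computing nonquadratic certificates, and treating interconnections of more than two systems by multi-marginal transport.

## Appendix

*Proof of Theorem 4.* Let $(A_P,B_P,C_P,D_P)$ and $(A_C,B_C,C_C,D_C)$ be the realizations, and let $A_{11},A_{12},A_{21},A_{22}$ be the blocks of the state matrix of $\boldsymbol P\#\boldsymbol C$. If this matrix has an eigenvalue with positive real part, take $N=1$ and go to the last paragraph. Assume from now on that it has none.

Arrange the states of the copies as the columns of matrices $X$ and $Y$. For a square matrix $\Lambda$, consider
$$
\dot X=A_{11}X+A_{12}Y\Lambda^\top,\qquad\dot Y=A_{21}X\Lambda+A_{22}Y . \tag{9}
$$
When $\Lambda$ is the permutation matrix of a pairing, (9) is the unforced network. We first destabilize (9) with a periodic strict contraction $\Lambda(t)$, and then pass to permutations.

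*Step 1: A common Gram matrix at a positive growth rate.* Choose a nonreal common interior point, and let $\Gamma_0$ be its Gram matrix of trace one. For each system, $\Gamma_0$ lies in the interior of a triangle whose vertices are normalized finite-horizon Gram matrices of that system.

Multiplying a trajectory of $P(s)$ by $e^{-\sigma t}$ gives a trajectory of $P_\sigma(s):=P(s+\sigma)$, and similarly for $C$. For small $\sigma>0$ the triangles move only slightly, so $\Gamma_0\in\mathcal K(\boldsymbol P_\sigma)\cap\mathcal K^\dagger(\boldsymbol C_\sigma)$. Fix such a $\sigma$, with no pole of $P$ or $C$ on the line $\operatorname{Re}s=\sigma$. The shifted loop is stable, so Lemma 3 gives a nonzero
$$
\Gamma\in\mathcal S(\boldsymbol P_\sigma)\cap\mathcal S^\dagger(\boldsymbol C_\sigma).
$$
By Parseval's identity, $\Gamma$ lies in the convex cone generated by the matrices $\operatorname{Re}(ff^*)$, where $f=(1,P(\sigma+j\omega))^\top$ and $\omega\in[0,\infty]$. This cone is closed, because its generators form a compact set of matrices with trace at least one. The same reasoning applies to $C$. We obtain finite sums
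$$
\Gamma=\sum_a\operatorname{Re}(f_af_a^*)=\sum_b\operatorname{Re}(g_bg_b^*),
$$
where $f_a=c_a\,(1,P(\sigma+j\omega_a))^\top$ and $g_b=c'_b\,(C(\sigma+j\omega'_b),1)^\top$ with $c_a,c'_b\ge0$. Adding terms with zero coefficient, we may assume that the sums have equally many terms.

*Step 2: An unstable contractive coupling.* Put $\xi_a:=c_a\big((\sigma+j\omega_a)I-A_P\big)^{-1}B_P$ if $\omega_a$ is finite, and $\xi_a:=0$ otherwise. Let $F$ have the columns $\operatorname{Re}f_a,\operatorname{Im}f_a$, and let $X_0$ have the columns $\operatorname{Re}\xi_a,\operatorname{Im}\xi_a$. Let $\Omega$ be block diagonal, with blocks $\left[\begin{smallmatrix}0&\omega_a\\-\omega_a&0\end{smallmatrix}\right]$ for finite frequencies and zero blocks otherwise. Let $E$ be the coordinate projection onto the columns with finite frequency. Then $X_0=X_0E$ and
$$
(A_PX_0+B_PF_1)E=X_0(\sigma I+\Omega), \tag{10}
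$$
where $F_1$ is the first row of $F$. Define $F',Y_0,\Omega',E'$ in the same way for $C$, whose input is the second row of $F'$. Let $r$ be the common number of columns.

Since $FF^\top=\Gamma=F'F'^\top$, there is an orthogonal $O$ with $F'=FO$. Each column of $F$ satisfies the output equation of $P$, with the corresponding column of $X_0$ as state. It also satisfies the output equation of $C$, with the corresponding column of $Y_0O^\top$ as state. As $D_PD_C\ne1$, these two equations determine it. In particular, $(X_0,Y_0)\ne0$ because $F\ne0$, and
$$
A_PX_0+B_PF_1=A_{11}X_0+A_{12}Y_0O^\top .
$$
Multiply on the right by $E$, use (10), and argue likewise for $C$. With $\Lambda_0:=EOE'$, we find that $(X_0,Y_0)$ is an eigenvector, with eigenvalue $\sigma$, of the linear map
$$
(X,Y)\mapsto\big(A_{11}X+A_{12}Y\Lambda_0^\top-X\Omega,\ \ A_{21}X\Lambda_0+A_{22}Y-Y\Omega'\big). \tag{11}
$$

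Shrink $\Lambda_0$ slightly, so that $\|\Lambda_0\|<1$, and move the finite frequencies to nearby rational values. By continuity, (11) keeps an eigenvalue with positive real part. The substitution $(X,Y)\mapsto(Xe^{\Omega t},Ye^{\Omega't})$ is periodic and preserves norms. It turns the flow of (11) into (9) with
$$
\Lambda(t)=e^{-\Omega t}\Lambda_0e^{\Omega't},\qquad\|\Lambda(t)\|=\|\Lambda_0\|<1 .
$$
The monodromy matrix of (9) thus has spectral radius greater than one. This remains true when $\Lambda(t)$ is replaced by a sufficiently fine piecewise constant sampling.

*Step 3: Lifting to doubly stochastic matrices.* By [24], for every $k\ge1$ there are unit vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^r$ on which every polynomial of degree at most $k+1$ has the same average as on the unit sphere. The matrix $Z:=[\zeta_1\ \cdots\ \zeta_N]$ has rank $r$, since $ZZ^\top=(N/r)I$.

Fix a unit vector $v$. Let $\kappa(t)$ be the multiple of $(1+t)^k$ for which $\kappa(\langle v,\zeta\rangle)$ has spherical average one. Let $\lambda_k$ be the spherical average of $\langle v,\zeta\rangle\kappa(\langle v,\zeta\rangle)$. The weight concentrates at $v$ as $k\to\infty$, so $\lambda_k\to1$. Choose $k$ with $\lambda_k\ge\|\Lambda_0\|$.

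For an orthogonal $r\times r$ matrix $U$, define $D_{il}:=\kappa(\langle\zeta_i,U\zeta_l\rangle)/N$. The averaging property shows that $D$ is doubly stochastic. Together with rotational symmetry, it also gives
$$
ZD=\lambda_kUZ,\qquad ZD^\top=\lambda_kU^\top Z .
$$
Every $\Lambda$ with $\|\Lambda\|\le\lambda_k$ is a convex combination of matrices $\lambda_kU$. It therefore has a doubly stochastic lift $D$ with $ZD=\Lambda Z$ and $ZD^\top=\Lambda^\top Z$.

Lift each of the finitely many values of $\Lambda(t)$. If $(X,Y)$ solves (9) with $\Lambda(t)$, then $(XZ,YZ)$ solves (9) with $D(t)$. Since $Z$ has rank $r$, the lifted monodromy matrix also has spectral radius greater than one.

*Step 4: Passing to permutations.* By (F4), each value of $D(t)$ is a convex combination $\sum_i\theta_i\Pi_i$ of permutation matrices. The right side of (9) is affine in $\Lambda$. On each interval where $D(t)$ is constant, cycle rapidly through the $\Pi_i$, spending the fraction $\theta_i$ of each cycle on $\Pi_i$. By the Lie product formula, the monodromy matrix converges to that of Step 3 as the cycles shorten. Some periodic schedule therefore has a monodromy matrix of spectral radius greater than one.

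Finally, the external inputs give free access to the input of every copy. By controllability, an input of finite duration steers the network onto a growing solution. If the subsequent inputs and outputs of all copies were in $\mathcal L_2$, observability would force all states to remain bounded. The response is therefore not in $\mathcal L_2$. ∎
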